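# A SHORT CONVERGENCE PROOF FOR AN ALGORITHM MINIMIZING SMOOTH COMPOSITIONS OF MAX-TYPE FUNCTIONS

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

Demyanov, Gamidov and Sivelina [1] proposed a method for minimizing a continuously differentiable function of finite maxima of continuously differentiable functions. Each step searches several rays and keeps the best point found. Their main theorem states that, for fixed positive tolerances ε, μ and a bounded initial level set, every limit point of the iterates is ε-inf-stationary. This note gives a short direct proof under the same hypotheses. Section 3 proves their constrained theorem as well, after supplying one definition that [1] omits.

The proof in [1] expands the function about the limit point, with an increment that varies from step to step. It therefore needs a remainder estimate uniform in the direction, inequalities for splitting maxima and minima of sums, and bounds on the resulting error terms. Here we pass to the limit first and differentiate afterwards, at one point and along one ray, and none of these estimates is needed.

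The ingredients have precedents. Carrying a line search inequality over to a limiting direction is the classical closedness argument of Zangwill [2]. Following a piece that is active at the limit back through the enlarged active sets is already the idea of [1]. Pang, Razaviyayn and Alvarado [3] combine that idea with a passage to the limit for a different algorithm, in difference-of-convex programming. The contribution here is to show that these devices and the nearest-point inequality give the whole theorem of [1].

In related work, Pallaschke and Recht [4] applied the algorithm to a wider class of functions, and Kiwiel [5] gave a quadratic approximation method for compositions of maxima. Dolgopolik [6] analyzed codifferential descent, in finite dimensions also without a uniformity assumption. That method uses sets which vary continuously with the point, whereas the sets below may jump.

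## 2. THE UNCONSTRAINED CASE

On the Euclidean space $E_n$ consider

$$f(x)=F(x,y_1(x),\dots,y_m(x)),\qquad y_i(x)=\max_{j\in I_i}\phi_{ij}(x), \tag{1}$$

where the sets $I_i$ are finite and nonempty, and $F$ and the $\phi_{ij}$ are continuously differentiable. Write $c_0(x)$ for $\partial F/\partial x$ and $c_i(x)$ for $\partial F/\partial y_i$, evaluated at $(x,y_1(x),\dots,y_m(x))$. For each choice of indices $s=(s_1,\dots,s_m)\in I_1\times\dots\times I_m$ put

$$a_s(x)=c_0(x)+\sum_{i=1}^m\max\{c_i(x),0\}\,\phi'_{is_i}(x),\qquad b_s(x)=\sum_{i=1}^m\min\{c_i(x),0\}\,\phi'_{is_i}(x).$$

These vectors are continuous in $x$, even where some $c_i$ changes sign. For $\varepsilon\ge0$ let

$$R_\varepsilon(x)=\{s\mid y_i(x)-\phi_{is_i}(x)\le\varepsilon\ \text{ for all } i\}.$$

In this notation the sets used in [1] are

$$\underline\partial_\varepsilon f(x)=\operatorname{co}\{a_s(x)\mid s\in R_\varepsilon(x)\},\qquad B_\mu(x)=\{b_s(x)\mid s\in R_\mu(x)\},\qquad \overline\partial f(x)=\operatorname{co}B_0(x),$$

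and $x$ is *ε-inf-stationary* when $-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x)$.

Three elementary facts will be used.

First, if $\varepsilon>0$ and $x$ is close enough to $x^*$, then

$$R_0(x^*)\subset R_\varepsilon(x)\subset R_\varepsilon(x^*). \tag{2}$$

Indeed, the finitely many gaps $y_i-\phi_{ij}$ are continuous. A gap that vanishes at $x^*$ stays below $\varepsilon$ nearby, and a gap that exceeds $\varepsilon$ at $x^*$ stays above it.

Second, if $z$ is the point of least norm in a compact convex set $P$, then

$$(u,z)\ge\|z\|^2\qquad\forall u\in P, \tag{3}$$

because $\|z+t(u-z)\|^2$ has a nonnegative derivative at $t=0$.

Third, for every $r\in R_0(x)$ and $g\in E_n$, the one-sided directional derivative satisfies

$$\frac{\partial f(x)}{\partial g}\le\max_{s\in R_0(x)}\,(a_s(x)+b_r(x),\,g). \tag{4}$$

To see this, note that only indices attaining the maximum in (1) at $x$ can attain it near $x$. Hence $d_i=\partial y_i(x)/\partial g$ exists and is the largest of the numbers $(\phi'_{ij}(x),g)$ over these indices. So for some $s\in R_0(x)$ we have $d_i=(\phi'_{is_i}(x),g)\ge(\phi'_{ir_i}(x),g)$ for all $i$. The chain rule gives $\partial f(x)/\partial g=(c_0(x),g)+\sum_{i=1}^m c_i(x)d_i$. Using the equality for $d_i$ when $c_i(x)>0$ and the inequality when $c_i(x)<0$ yields (4).

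The algorithm of [1] runs as follows. Fix $\varepsilon>0$, $\mu>0$ and a starting point $x_0$. Stop if $x_k$ is ε-inf-stationary. Otherwise, for each $w\in B_\mu(x_k)$, let $z_k(w)$ be the point of least norm in $w+\underline\partial_\varepsilon f(x_k)$. Take for $x_{k+1}$ a minimizer of $f$ among the points

$$x_k-\alpha z_k(w),\qquad \alpha\ge0,\quad w\in B_\mu(x_k).$$

(In [1] the nonzero directions are normalized, which gives the same rays.) Since $\alpha=0$ is allowed, $f(x_{k+1})\le f(x_k)$. If the level set $D(x_0)=\{x\mid f(x)\le f(x_0)\}$ is bounded, it is compact. The minimizers then exist, and an infinite sequence of iterates has limit points.

**Theorem 1** ([1]). *Let $f$ have the form (1), let $\varepsilon,\mu>0$, and suppose that $D(x_0)$ is bounded. If the algorithm does not stop, then every limit point of $\{x_k\}$ is ε-inf-stationary.*

**Proof.** Let $x_k\to x^*$ along a subsequence. The values $f(x_k)$ do not increase, so all of them are at least $f(x^*)$. Fix $r\in R_0(x^*)$. By convexity of $\underline\partial_\varepsilon f(x^*)$, it is enough to show that $0\in b_r(x^*)+\underline\partial_\varepsilon f(x^*)$.

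Take $k$ large in the subsequence. By (2) with $\mu$ in place of $\varepsilon$, we have $b_r(x_k)\in B_\mu(x_k)$. The algorithm therefore tries the vector $z_k=z_k(b_r(x_k))$, and

$$f(x_k-\alpha z_k)\ge f(x_{k+1})\ge f(x^*)\qquad\forall\alpha\ge0. \tag{5}$$

The left inclusion in (2), together with (3), gives

$$(a_s(x_k)+b_r(x_k),\,z_k)\ge\|z_k\|^2\qquad\forall s\in R_0(x^*). \tag{6}$$

By the right inclusion, $z_k-b_r(x_k)$ is a convex combination of the vectors $a_s(x_k)$ with $s$ in the fixed finite set $R_\varepsilon(x^*)$. Pass to a further subsequence along which the weights converge. Then

$$z_k\to z\in b_r(x^*)+\underline\partial_\varepsilon f(x^*). \tag{7}$$

In the limit, (5) reads $f(x^*-\alpha z)\ge f(x^*)$ for every $\alpha\ge0$. This, (4) and the limit of (6) give, in that order,

$$0\le\frac{\partial f(x^*)}{\partial(-z)}\le\max_{s\in R_0(x^*)}(a_s(x^*)+b_r(x^*),\,-z)\le-\|z\|^2. \tag{8}$$

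Thus $z=0$, and (7) is the required inclusion. ∎

## 3. THE CONSTRAINED CASE

Now $f$ is to be minimized over $\Omega=\{x\mid h(x)\le0\}$, where

$$h(x)=H(x,y_{m+1}(x),\dots,y_p(x))$$

is a second function of the form (1). Let $s$ range over $I_1\times\dots\times I_p$, and define $R_\varepsilon(x)$ using all $p$ maxima. This leaves the sets attached to $f$ unchanged. Construct $\tilde a_s$, $\tilde b_s$, $\tilde B_\mu$, $\underline\partial_\varepsilon h$ and $\overline\partial h$ from $h$ as in Section 2. Then (2) remains valid, and (4) holds for both functions.

The symbol $\overline\partial_\varepsilon$ is used in [1] without a definition. We give it the meaning parallel to that of $\underline\partial_\varepsilon$:

$$\overline\partial_\varepsilon f(x)=\operatorname{co}B_\varepsilon(x),\qquad \overline\partial_\varepsilon h(x)=\operatorname{co}\tilde B_\varepsilon(x).$$

Put

$$\begin{aligned}C_\varepsilon(x)&=\operatorname{co}\big[(\underline\partial_\varepsilon f(x)-\overline\partial_\varepsilon h(x))\cup(\underline\partial_\varepsilon h(x)-\overline\partial_\varepsilon f(x))\big]\\ &=\operatorname{co}\{a_s(x)-\tilde b_t(x),\ \tilde a_s(x)-b_t(x)\mid s,t\in R_\varepsilon(x)\}.\end{aligned} \tag{9}$$

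Following [1], a point $x\in\Omega$ is *(ε,τ)-inf-stationary* when

$$-\overline\partial f(x)\subset\underline\partial_\varepsilon f(x)\qquad\text{if } h(x)<-\tau, \tag{10}$$

$$-[\overline\partial f(x)+\overline\partial h(x)]\subset C_\varepsilon(x)\qquad\text{if } -\tau\le h(x)\le0. \tag{11}$$

Fix $\varepsilon,\mu,\tau>0$ and $x_0\in\Omega$. The constrained algorithm of [1] has two kinds of step.

(a) If $h(x_k)<-\tau$, the vectors $z_k(w)$ are those of Section 2.

(b) If $-\tau\le h(x_k)\le0$, then $z_k(w)$ is the point of least norm in $w+C_\varepsilon(x_k)$, for each $w\in B_\mu(x_k)+\tilde B_\mu(x_k)$.

In both cases $x_{k+1}$ minimizes $f$ among those points $x_k-\alpha z_k(w)$, $\alpha\ge0$, which lie in $\Omega$. The stopping test plays no part in what follows.

**Theorem 2** ([1]). *Let $\varepsilon,\mu,\tau>0$, let $\overline\partial_\varepsilon$ be as defined above, and suppose that $\{x\in\Omega\mid f(x)\le f(x_0)\}$ is bounded. Then every limit point of an infinite sequence produced by these steps is (ε,τ)-inf-stationary.*

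**Proof.** Let $x_k\to x^*$ along a subsequence whose steps are all of one kind. Then $x^*\in\Omega$, and again every iterate has value at least $f(x^*)$.

(a) Here $h(x^*)\le-\tau<0$. Fix $r\in R_0(x^*)$ and obtain (6) and (7) as before; neither uses the line search. For each small $\alpha>0$ we have $h(x^*-\alpha z)<0$. Hence, for large $k$, the point $x_k-\alpha z_k$ is feasible and the inequality in (5) holds for this $\alpha$. This suffices for (8), so the inclusion in (10) holds at $x^*$. It implies the inclusion in (11), because $\overline\partial h(x^*)\subset\overline\partial_\varepsilon h(x^*)$. Thus the case $h(x^*)=-\tau$ is also covered.

(b) Here $-\tau\le h(x^*)\le0$. Fix $r,q\in R_0(x^*)$ and put $w(x)=b_r(x)+\tilde b_q(x)$. By convexity, (11) will follow once we show that $0\in w(x^*)+C_\varepsilon(x^*)$.

By (2), the algorithm tries $z_k=z_k(w(x_k))$ for large $k$. The right inclusion in (2) lets us extract convergent weights in (9), so we may assume that

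$$z_k\to z\in w(x^*)+C_\varepsilon(x^*).$$

By the left inclusion, the set $w(x_k)+C_\varepsilon(x_k)$ contains $a_s(x_k)+b_r(x_k)$ and $\tilde a_s(x_k)+\tilde b_q(x_k)$ for every $s\in R_0(x^*)$: take $t=q$ and $t=r$, respectively, in (9). Apply (3) to these points, pass to the limit, and use (4). The result is

$$\frac{\partial f(x^*)}{\partial(-z)}\le-\|z\|^2,\qquad \frac{\partial h(x^*)}{\partial(-z)}\le-\|z\|^2.$$

If $z\ne0$, some $\alpha>0$ satisfies both $f(x^*-\alpha z)<f(x^*)$ and $h(x^*-\alpha z)<0$. By continuity, for large $k$ the point $x_k-\alpha z_k$ is feasible and has value below $f(x^*)$. This contradicts $f(x_{k+1})\ge f(x^*)$. Hence $z=0$. ∎

**Remark 1.** In both theorems, boundedness serves only to guarantee that the steps and the limit points exist. Without it, the conclusions still hold at every limit point of a well-defined sequence of iterates.

**Remark 2.** The proof of Theorem 1 tolerates inexact line searches of the kind considered in [6]. Suppose only that $f(x_{k+1})\le f(x_k)$ and

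$$f(x_{k+1})\le f(x_k-\alpha z_k(w))+\delta_k\qquad\forall w\in B_\mu(x_k),\ \ \forall\alpha\in[0,\bar\alpha],$$

where $\bar\alpha>0$ is fixed and $\delta_k\to0$. In the limit we still obtain $f(x^*-\alpha z)\ge f(x^*)$ for $0\le\alpha\le\bar\alpha$, which is all that (8) requires.

## REFERENCES

1. V.F. Demyanov, S. Gamidov and T.I. Sivelina. An Algorithm for Minimizing a Certain Class of Quasidifferentiable Functions. WP-83-122, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1983.

2. W.I. Zangwill. Nonlinear Programming: A Unified Approach. Prentice-Hall, Englewood Cliffs, 1969.

3. J.-S. Pang, M. Razaviyayn and A. Alvarado. Computing B-stationary points of nonsmooth DC programs. Mathematics of Operations Research, Vol. 42(1), 2017, pp. 95-118. arXiv:1511.01796.

4. D. Pallaschke and P. Recht. On the Steepest Descent Method for a Class of Quasi-Differentiable Optimization Problems. CP-84-57, International Institute for Applied Systems Analysis, Laxenburg, Austria, 1984.

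5. K.C. Kiwiel. A quadratic approximation method for minimizing a class of quasidifferentiable functions. Numerische Mathematik, Vol. 45, 1984, pp. 411-430.

6. M.V. Dolgopolik. A convergence analysis of the method of codifferential descent. Computational Optimization and Applications, Vol. 71, 2018, pp. 879-913. arXiv:1801.07766.
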